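# The cost of computing the minimum volume ellipsoid estimator

Claude

*Autonomous unpublished manuscript*

Exact computation of the Minimum Volume Ellipsoid estimator (MVE) has long been considered infeasible. In this paper we determine its worst-case cost in every fixed dimension $p\ge2$, assuming the Strong Exponential Time Hypothesis. For $n$ observations with rational coordinates of $O(\log n)$ bits, the MVE can be computed in time $n^{d+o(1)}$, where $d=p(p+3)/2-1$. Under the hypothesis, no smaller exponent is possible. This remains true if one only asks for a point in the MVE ellipsoid shrunk about its center by a fixed factor less than one. For the Minimum Volume Ball (MVB), which is used for location adjustment, the optimal exponent is $p$. Under the same hypothesis, the known algorithms for Least Median of Squares regression and for halfspace depth have optimal exponents, and the exponent of the Minimum Covariance Determinant estimator grows quadratically in $p$.

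*Keywords:* computational complexity, exact algorithm, halfspace depth, least median of squares, location adjustment, minimum volume ellipsoid

## 1. Introduction

Given observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, the Minimum Volume Ellipsoid estimator (Rousseeuw 1985) is a pair $(\hat\mu,\hat S)$ attaining

$$\hat\Omega=\min_{\mu,\ |S|=1}\ \{(\mathbf x_i-\mu)^tS^{-1}(\mathbf x_i-\mu);\ 1\le i\le n\}_{(h)},\tag{1.1}$$

where $S$ is positive definite and $(h)$ denotes the $h$th smallest value. Repeated observations are allowed, but for the MVE we assume that no $h$ observations lie in a hyperplane. We use one of the customary coverage rules

$$h(n)=\lfloor (n+p+1)/2\rfloor\quad\text{or}\quad h(n)=\lceil n(1-\alpha)\rceil,\tag{1.2}$$

with a fixed rational $0<\alpha\le\frac12$. Fixing $S=I$ in (1.1) gives the Minimum Volume Ball, for which we only assume that no $h$ observations coincide.

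In practice (1.1) is approximated by taking shape matrices from $(p+1)$-subsets. Croux, Haesbroeck and Rousseeuw (2002) proposed to recompute the center for each such shape, and gave an exact $O(n^{p+2})$ algorithm for the MVB to do so. This *location adjustment* solves the location part of (1.1) exactly, with an exponent linear in $p$. Could a better use of this idea, or any other method, solve all of (1.1) at a comparable cost? We will show that the cost is governed by the total number of free parameters,

$$d=\frac{p(p+3)}2-1 .\tag{1.3}$$

The exact algorithm of Cook, Hawkins and Weisberg (1993) inspects all $h$-subsets. Since the optimal ellipsoid is determined by at most $d+1$ observations, $O(n^{d+2})$ operations also suffice. Bernholt and Fischer (2004) obtained this order for the Minimum Covariance Determinant estimator (MCD). When $p$ is part of the input, these problems are NP-hard (Bernholt 2005); see Gao et al. (2025) for approximation in that setting.

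NP-hardness does not identify the exponent for a given $p$. For related problems about halfspaces, Giannopoulos, Knauer and Rote (2009) derived conditional lower bounds with an exponent linear in the dimension. Sharper bounds were obtained for Least Median of Squares (LMS) by Erickson, Har-Peled and Mount (2006), for Least Trimmed Squares (LTS) by Mount et al. (2014), and for linear classification by Munteanu, Omlor and Phillips (2026). The sharpest of these rest on a conjecture that is itself geometric, namely that detecting $p+1$ points on a hyperplane takes about $n^p$ operations. We know of no earlier lower bound with a quadratic exponent for the MVE or the MCD.

Section 2 gives an algorithm with exponent $d$ for the MVE and $p$ for the MVB. Our main result, in Section 3, is that improving either exponent would refute the standard hypothesis on Boolean satisfiability. Section 4 treats regression, halfspace depth and the MCD. Section 5 returns to location adjustment, and Section 6 concludes.

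## 2. Computation of the minimum volume ellipsoid and ball

Let $\psi(\mathbf x)\in\mathbb R^d$ list the polynomials $x_i$, $\;x_ix_j\ (i<j)$ and $x_i^2-x_p^2\ (i<p)$. Every ellipsoid can be written in exactly one way as

$$E_{a,\theta}=\{\mathbf x:\ \|\mathbf x\|^2\le 1+a+\theta^t\psi(\mathbf x)\}.\tag{2.1}$$

Put $\theta^t\psi(\mathbf x)=b^t\mathbf x+\mathbf x^tA\mathbf x$, where $A$ is symmetric with trace zero. The objective value of the ellipsoid, that is, the squared radius of a ball of the same volume, is

$$\Omega(a,\theta)=\frac{1+a+b^t(I-A)^{-1}b/4}{|I-A|^{1/p}}.\tag{2.2}$$

We use (2.2) whenever $I-A$ is positive definite. For the MVB, take $\psi(\mathbf x)=\mathbf x$ and replace $d$ by $p$.

The parameters $(a,\theta)$ for which $\mathbf x_i$ is covered form a halfspace of $\mathbb R^{d+1}$, with boundary $\Pi_i$. The following procedure decides whether $\hat\Omega\le r$ for a given $r>0$.

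1. For each set $J$ of at most $d-1$ indices do:
   - 1.1 Put $\Pi_J:=\bigcap_{i\in J}\Pi_i$, with $\Pi_\emptyset:=\mathbb R^{d+1}$.
   - 1.2 If $\Pi_J$ contains a point with $\Omega\le r$, choose one and count the observations it covers.
   - 1.3 If $\Pi_J$ is two-dimensional, sweep along the curve $\Pi_J\cap\{\Omega=r\}$ and record the largest number of observations covered.
2. Answer yes if some count is at least $h$.

**Theorem 1.** *Fix $p\ge2$, and let the coordinates be rationals of at most $L$ bits. Combined with bisection on $r$, this procedure yields an exact MVE in time $n^d(L\log n)^{O(1)}$ and an exact MVB in time $n^p(L\log n)^{O(1)}$.*

All proofs are in the Appendix. The lifting and the sweep are standard tools, and for the planar MVB the exponent 2 was already attained by Matoušek (1995).

## 3. Lower bounds

Let $\xi_w$ be the infimum of all $c$ such that the satisfiability of formulas with $N$ variables and clauses of at most $w$ literals can be decided in time $O(2^{cN})$. Put $\xi=\sup_w\xi_w\le1$. The *Strong Exponential Time Hypothesis* (SETH) states that $\xi=1$. The weaker *Exponential Time Hypothesis* states that $\xi_3>0$ (Impagliazzo and Paturi 2001). Randomized algorithms with bounded error may be allowed, both in this definition and in the theorems below.

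From now on, running times are worst-case times over data with rational coordinates of $O(\log n)$ bits.

**Theorem 2.** *Fix $p\ge2$, a coverage rule (1.2), and numbers $c\ge1$ and $0\le\lambda<1$.*

(a) *If the MVE objective $\hat\Omega$ can be computed within a factor $1+n^{-3}$ in time $O(n^c)$, then $c\ge\xi d$.*

(b) *The same conclusion holds if in time $O(n^c)$ one can find a point $\mathbf x$ such that, for some solution of (1.1),*
$$(\mathbf x-\hat\mu)^t\hat S^{-1}(\mathbf x-\hat\mu)\le\lambda^2\hat\Omega .$$

(c) *If the MVB objective can be computed within a factor $1+n^{-3}$ in time $O(n^c)$, then $c\ge\xi p$.*

Under SETH, both exponents of Theorem 1 are therefore optimal. Under the weaker hypothesis, the exponent of the MVE is still of order $p^2$. Part (b) shows that even a rough approximation to the MVE location has the full exponent. By contrast, for $\lambda=1$ a randomly chosen observation succeeds with probability at least $h/n$.

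The proof stores $N$ truth values in $d$ integer parameters of about $N/d$ bits each. An observation only gives access to the value of a polynomial at one point, so each clause must be readable from a single such value. The next lemma achieves this. In it, $d$ is any positive integer and $Q=2^{\lceil\sqrt N\rceil}$.

**Lemma 1.** *Fix $w$, $c_0$, and a vector $\varphi$ of $d$ linearly independent polynomials with integer coefficients. Let $\mathcal F$ be a formula with $N$ variables and nonempty clauses of at most $w$ literals, in which every variable occurs in at most $c_0$ clauses. For large $N$, one can construct in time $N^{O(1)}$ an integer $B=2^{N/d+o(N)}$, integer points $s_1,\dots,s_m$ and nonempty periodic sets $T_1,\dots,T_m\subset\mathbb Z$ with the following properties, where $v_j=\varphi(s_j)$.*

(i) *The number $m$, the norms $\|s_j\|$ and the periods are $N^{O(1)}$, and the periods divide $B$. The points $s_1,\dots,s_d$ depend only on $\varphi$, and $v_1,\dots,v_d$ are linearly independent.*

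(ii) *If $\mathcal F$ is satisfiable, some $\theta\in\{0,\dots,B-1\}^d$ has $v_j^t\theta\in T_j$ for all $j$.*

(iii) *If some $\theta\in\mathbb R^d$ has $\operatorname{dist}(v_j^t\theta,T_j)\le1/Q$ for all $j$, then $\mathcal F$ is satisfiable.*

We call the pairs $(s_j,T_j)$ *tests*. Encoding truth values as residues modulo primes goes back to Stockmeyer and Meyer (1973). Here the Chinese remainder theorem is also applied to the evaluation points, so that one point reads different parameters modulo different primes.

A second difficulty is that covering more points never hurts, whereas membership of $T_j$ is not a monotone condition. We place points along rays so that the number covered on a ray is, up to a constant, $v_j^t\theta$ rounded down to $T_j$. After symmetrization the linear terms cancel, and only the rounding losses remain.

## 4. Regression, depth and the MCD

In regression with $p$ coefficients, including the intercept, LMS minimizes the $h$th smallest squared residual and LTS minimizes the sum of the $h$ smallest ones (Rousseeuw 1984). The MCD minimizes the determinant of the covariance matrix over all $h$-subsets. The halfspace depth of the origin is $\min_{z\ne0}\#\{i:z^t\mathbf x_i\le0\}$.

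**Theorem 3.** *Fix $p\ge2$, a coverage rule (1.2) and $c\ge1$. An $O(n^c)$ algorithm that computes*

(a) *the optimal LMS objective implies $c\ge\xi p$;*

(b) *the optimal LTS objective implies $c\ge\xi p$;*

(c) *halfspace depth in $\mathbb R^p$, for $p\ge3$, implies $c\ge\xi(p-1)$;*

(d) *the optimal MCD objective implies $c\ge\xi d/3$, with $d$ as in (1.3).*

**Table 1.** *Exponents of $n$, ignoring logarithmic factors*

| Problem | Lower bound under SETH | Upper bound | Source of the upper bound |
|---|---|---|---|
| MVE | $d$ | $d$ | Theorem 1 |
| MVB | $p$ | $p$ | Theorem 1 |
| LMS | $p$ | $p$ | Erickson et al. (2006), randomized |
| Depth | $p-1$ | $p-1$ | Dyckerhoff and Mozharovskyi (2016) |
| LTS, $p=2$ | $2$ | $2$ | Hössjer (1995) |
| LTS, $p\ge3$ | $p$ | $p+1$ | Mount et al. (2014) |
| MCD | $d/3$ | $d+2$ | Bernholt and Fischer (2004) |

## 5. A comparison with location adjustment

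Table 2 compares exact computation with exhaustive versions of the $(p+1)$-subset algorithm. For $p=2$ and $p=3$, the exact MVE has a smaller exponent than the adjusted approximation of Croux et al. (2002).

**Table 2.** *Exponents of $n$ for the MVE and its approximations*

| $p$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Subsets without adjustment | 4 | 5 | 6 | 7 | 12 |
| With the $O(n^{p+2})$ MVB at each step | 7 | 9 | 11 | 13 | 23 |
| With the MVB of Theorem 1 at each step | 5 | 7 | 9 | 11 | 21 |
| Exact MVE | 4 | 8 | 13 | 19 | 64 |

More generally, suppose that a method lists trial shapes in time $O(n^c)$, each given up to a factor by rationals of $O(\log n)$ bits, and then adjusts the location for each. The MVB algorithm works in any such metric, so the total time is $n^{c+p+o(1)}$. Under SETH, the method can guarantee the accuracy in Theorem 2(a) or (b) only if $c\ge p(p+1)/2-1$. This is the number of free parameters in a shape matrix.

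## 6. Conclusions

Under SETH, every free parameter of the MVE, the MVB and LMS costs one factor $n$. Location adjustment can be made faster, but it cannot lower the worst-case exponent of the full problem.

The lower bounds are conditional and concern worst-case data. They do not exclude fast algorithms for samples from a regular model, or for approximating the objective within a constant factor. We have not determined the exact exponent of the MCD, nor that of LTS for $p\ge3$.

## Appendix

**Proof of Theorem 1:** The set $\mathcal K=\{\Omega\le r\}$ is convex, because

$$1+a+b^t(I-A)^{-1}b/4-r|I-A|^{1/p}\tag{A.1}$$

is a convex function. The set $\{\Omega=r\}$ contains no segment. Indeed, along such a segment both nonlinear terms of (A.1) would be affine. Since $|I-A|^{1/p}$ is strictly concave for fixed trace, $A$ would be constant, and then so would $b$ and $a$.

A positive answer is clearly correct. Conversely, let an $h$-subset $H$ be covered by an ellipsoid with $\Omega\le r$. Let $P_H$ be the polyhedron of all $(a,\theta)$ covering $H$, which is unbounded in the direction of $a$. The set $P_H\cap\mathcal K$ is compact, since its ellipsoids have bounded volume and contain a fixed simplex (for balls, two fixed distinct points).

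Take a face $F$ of $P_H$ of least dimension that meets $\mathcal K$, possibly $P_H$ itself. The convex set $\mathcal K\cap\operatorname{aff}F$ meets $F$ and avoids its relative boundary, so it lies in $F$. If $\dim F\ge2$, then $\operatorname{aff}F=\Pi_J$ for some $|J|\le d-1$, and step 1.2 succeeds.

If $\dim F\le1$, then $F$ lies in a connected unbounded union of one-dimensional faces of $P_H$. This union leaves the compact set $P_H\cap\mathcal K$ at a point where $\Omega=r$. That point lies on $d$ independent hyperplanes $\Pi_i$, and hence in a plane examined in step 1.3.

We use standard facts on semialgebraic sets of bounded description (Basu, Pollack and Roy 2006). The curve in step 1.3 splits into $O(1)$ points and monotone arcs. On each arc, an observation is covered along $O(1)$ intervals with algebraic endpoints of bounded degree. Sorting these endpoints gives the largest count. One decision thus takes $O(n^d\log n)$ operations, each of cost $(L\log n)^{O(1)}$.

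By Helly's theorem, the least value $\Omega_H$ of $\Omega$ on $P_H$ is determined by at most $d+2$ observations. It is therefore a root of an integer polynomial of bounded degree with coefficients of $O(L)$ bits. All such values are at most $2^{O(L)}$, and distinct ones differ by at least $2^{-O(L)}$. After $O(L)$ bisection steps, any $h$ points covered in the last positive answer form an optimal subset. Their smallest enclosing ellipsoid or ball is found in $O(n)$ further operations (Chazelle and Matoušek 1996). □

**Proof of Lemma 1:** The values of $\varphi$ at integer points span $\mathbb R^d$. Fix $s_1,\dots,s_d$ such that the matrix $V$ with rows $v_1^t,\dots,v_d^t$ has determinant $\Delta\ne0$, and put $T_1=\dots=T_d=\mathbb Z$.

Color the variables greedily with $c_0w$ colors, so that variables sharing a clause have different colors. Let $\ell=\lceil2\log_2N\rceil$. Split each color class into groups of $d\ell$ variables, filling its last group with dummies. There are $N/(d\ell)+O(1)$ groups. Give each group its own prime $\pi\in(2^\ell,2^{\ell+1})$. For large $N$ there are enough such primes, and none divides $\Delta$. Their product is $B=2^{N/d+o(N)}$.

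Divide each group into $d$ blocks of $\ell$ variables. Integers $y_1,\dots,y_d$ now define a truth assignment: block $e$ of the group with prime $\pi$ receives the last $\ell$ binary digits of $y_e\bmod\pi$.

Each clause gives one further test. Its variables lie in blocks $e_1,\dots,e_k$ of groups with distinct primes $\pi_1,\dots,\pi_k$. Choose $s_j$, with coordinates in $[0,\pi_1\cdots\pi_k)$, such that $s_j\equiv s_{e_i}\pmod{\pi_i}$ for all $i$. Since $\varphi$ has integer coefficients,

$$v_j\equiv v_{e_i}\pmod{\pi_i}.\tag{A.2}$$

Let $T_j$ consist of the integers $y$ for which the clause is true when, for each $i$, its $i$th variable is read from the appropriate digit of $y\bmod\pi_i$. This set is nonempty and has period $\pi_1\cdots\pi_k$. Thus (i) holds.

For (ii), choose for every prime a vector of residues encoding a satisfying assignment. Solve for $\theta$ so that $V\theta$ equals that vector modulo the prime, and combine the solutions modulo $B$. By (A.2), all tests are passed.

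For (iii), take $k_j\in T_j$ with $|v_j^t\theta-k_j|\le1/Q$, and put $\theta^*=V^{-1}(k_1,\dots,k_d)^t$. Then $\Delta\theta^*\in\mathbb Z^d$ and $\|\theta-\theta^*\|=O(1/Q)$. The integer $\Delta(v_j^t\theta^*-k_j)$ has absolute value at most $N^{O(1)}/Q<1$, so it vanishes. Multiplying (A.2) by $\Delta\theta^*$ and cancelling $\Delta$ gives $k_j\equiv k_{e_i}\pmod{\pi_i}$. The assignment defined by $k_1,\dots,k_d$ therefore satisfies every clause. □

**Preliminaries for Theorems 2 and 3:** We use the sparsification lemma of Impagliazzo, Paturi and Zane (2001), in the form given by Impagliazzo and Paturi (2001). For every $w$ and $\varepsilon>0$ there is a $c_0$ with the following property. Any formula with $N$ variables and clauses of at most $w$ literals can be rewritten, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ such formulas in which every variable occurs in at most $c_0$ clauses.

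For each resulting formula $\mathcal F$ we construct, in time $nN^{O(1)}$, a data set of size $n=B^{1+o(1)}$ on which the assumed algorithm decides $\mathcal F$. Here the $d$ of Lemma 1 is the length of the vector $\varphi$ being used. This gives $\xi_w\le\varepsilon+c/d$ for all $w$ and $\varepsilon$, and hence $c\ge\xi d$. For the MCD we will have $n=B^{3+o(1)}$, which gives $c\ge\xi d/3$.

Throughout, $N$ is large. Note that $Q=B^{o(1)}$, while $Q$ exceeds every fixed power of $N$. Put $R=BQ$ and $\sigma=Q^{-2}$.

For $T=T_j$ or $T=\mathbb Z$, define the $2R$ *levels* $t_k=\min\{t\in T:t\ge k\}$, where $k$ runs over the integers in $(-R,R]$. Write $\lfloor y\rfloor_T$ for the largest element of $T$ not exceeding $y$. Since $t_k\le y$ is equivalent to $k\le\lfloor y\rfloor_T$,

$$\#\{k:t_k\le y\}=R+\lfloor y\rfloor_T\qquad\text{for }|y|\le R/2.\tag{A.3}$$

Finally, $h(n)$ and $n-h(n)$ both grow linearly, in steps of 0 or 1, and $h(n)\ge n/2$. So if $h_0/n_0$ is close enough to 1, there is an $n$ with $n_0\le n\le2h_0$ and $h(n)=h_0$. Adding $n-n_0$ points to a set of $n_0$ points will be called *padding*.

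**Proof of Theorem 2:** Steps 1 to 3 apply to both ellipsoids and balls, with the corresponding $\psi$ and $d$.

*Step 1: the construction.* For $s\in\mathbb Z^{p-1}$ put

$$u(s)=\frac{(2s,\ \|s\|^2-1)}{\|s\|^2+1},\qquad \omega(s)=(\|s\|^2+1)^2,\qquad \varphi(s)=\omega(s)\psi(u(s)).$$

Then $u(s)$ is a unit vector, and the coordinates of $\varphi$ are integer polynomials of degree at most 4. They are linearly independent, because $b^t\mathbf x+\mathbf x^tA\mathbf x$ vanishes on the sphere only if $b=0$ and $A=0$. Apply Lemma 1.

Let $\Gamma$ be the group of signed permutation matrices, so that $\sum_{\gamma\in\Gamma}\psi(\gamma\mathbf x)=0$. For each test $(s,T)$ and each $\gamma\in\Gamma$, form a *ray* with direction $\gamma u(s)$ and weight $\omega(s)$. Its allowed set is $T$ if $\gamma=I$, and $\mathbb Z$ otherwise. Renumber the rays as $(u_j,\omega_j,T_j)$ for $j=1,\dots,m'$, and put $v_j=\omega_j\psi(u_j)$. Then

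$$v_j\in\mathbb Z^d,\qquad\sum_jv_j=0.\tag{A.4}$$

Let $\delta=B^{-2}Q^{-5}$ and $g=\delta\sigma$. For each level $t$ of $T_j$, counted with multiplicity, place an observation at

$$\mathbf x=\Big(1+\frac{\delta(t-\sigma)}{2\omega_j}\Big)u_j .$$

We rescale (2.1) by writing $E(a,\theta)=E_{\delta a,\delta\theta}$, and put $y_j=\omega_ja+v_j^t\theta$. If $\|\theta\|=O(B)$, then

$$\omega_j(\|\mathbf x\|^2-1)/\delta=t-\sigma+O(\delta R^2),\qquad \omega_j\theta^t\psi(\mathbf x)=v_j^t\theta+O(\delta R^2).$$

As $\delta R^2=\sigma/Q$, it follows that

$$t\le y_j\ \Longrightarrow\ \mathbf x\in E(a,\theta)\ \Longrightarrow\ t\le y_j+2\sigma.\tag{A.5}$$

Next, let $\mathcal U$ be the fixed multiset of all $\gamma u(s)$ with $\gamma\in\Gamma$ and $s\in\{1,\dots,8(p+1)\}^{p-1}$. A nonzero polynomial of degree $k$ vanishes on at most a fraction $k/(8(p+1))$ of this grid. Hence the vectors $\psi(u)$, $u\in\mathcal U$, span $\mathbb R^d$, and a hyperplane contains at most a fraction $1/(4(p+1))$ of $\mathcal U$.

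Put $\rho=1-d\delta B$ and $M=CRm'$, where $C\ge3$ is an integer constant large enough to allow padding. For each $u\in\mathcal U$, add $M$ copies of $\rho u$. We call these points *anchors*. The resulting data set $X_0$ has $n_0=M|\mathcal U|+2Rm'$ points. Put $h_0=n_0-Rm'$.

*Step 2: if $\mathcal F$ is satisfiable, some ellipsoid with $\Omega\le1+g/4$ covers the origin and $h_0$ points of $X_0$.* Take $a=0$ and $\theta$ from Lemma 1(ii). By (2.2) and $\operatorname{tr}A=0$,

$$\Omega=1+O(\delta^2B^2)\le1+g/4.$$

All anchors are covered, since $|\theta^t\psi|\le dB$ on the unit ball and $\rho^2\le1-d\delta B$. Every $y_j$ belongs to $T_j$. By (A.3), (A.4) and (A.5), at least $\sum_j(R+y_j)=Rm'$ points on the rays are covered.

*Step 3: if $E(a,\theta)$ covers $h_0$ points of $X_0$ and $\Omega\le1+g$, then $\mathcal F$ is satisfiable.* Since $|I-A|\le1$, formula (2.2) gives $\Omega\ge1+\delta a$, so $a\le\sigma$. Because $M>n_0-h_0$, all anchors are covered. The numbers $a+\theta^t\psi(\rho u)$, $u\in\mathcal U$, are thus at least $-2dB$, and their average is $a$. They are therefore all $O(B)$, and so are $|a|$ and $\|\theta\|$. In particular (A.3) and (A.5) apply.

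Put $k_j=\lfloor y_j+2\sigma\rfloor_{T_j}$. At most $R+k_j$ points are covered on ray $j$, so $\sum_jk_j\ge0$. By (A.4),

$$\sum_j(y_j+2\sigma-k_j)\le a\sum_j\omega_j+2m'\sigma .$$

The terms on the left are nonnegative. Hence $-2\sigma\le a\le\sigma$, and each term is at most $N^{O(1)}\sigma$. Consequently $|v_j^t\theta-k_j|\le N^{O(1)}\sigma\le1/Q$ for all $j$, and Lemma 1(iii) applies.

*Step 4: part (c).* Pad $X_0$ with the points $10i\,e_1$, $i=1,2,\dots$, where $e_1$ is the first unit vector. A ball with $\Omega\le2$ that covers one of them covers no other observation. The MVB objective is thus at most $1+g/4$ if $\mathcal F$ is satisfiable, and exceeds $1+g$ otherwise. Since $g=n^{-2+o(1)}$, this proves (c).

*Step 5: parts (a) and (b).* Any $\lfloor h_0/(p+1)\rfloor$ points of $X_0$ include anchors from at least a fraction $1/(2(p+1))$ of $\mathcal U$. They therefore include the vertices of a nondegenerate simplex from a fixed finite family, scaled by $\rho\ge\frac12$. An ellipsoid with $\Omega\le2$ that covers them must then lie in $\{\|\mathbf x\|\le C_1\}$, where $C_1$ depends only on $p$.

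We now add a competitor. Consider the simplex with vertices

$$-\eta\Lambda e_1,\qquad \Lambda e_1+\kappa e_i\ \ (2\le i\le p),\qquad \Lambda e_1-\kappa(e_2+\dots+e_p),$$

which contains the origin. Let $E'$ be its unique smallest enclosing ellipsoid. By affine equivalence with a regular simplex, $E'$ is centered at the centroid, and its tangent hyperplane at each vertex is parallel to the opposite facet. On $E'$ shrunk by the factor $\lambda$, we therefore have

$$x_1\ge\Lambda\,\frac{p-\eta-\lambda p(1+\eta)}{p+1}.\tag{A.6}$$

Fix a small rational $\eta>0$ and then a large integer $\Lambda$, so that the right side of (A.6) and the norms of all vertices exceed $C_1$. The objective $\Omega'$ of $E'$ is a constant multiple of $\kappa^{2(p-1)/p}$. We can thus choose a rational $\kappa$ of $O(\log B)$ bits with $1+g/2\le\Omega'\le1+g$.

Choose $n$ with $n-h(n)=n_0$, so that $h=h(n)\ge n_0$. The final data consist of $X_0$, another $h_0$ points divided as evenly as possible over the vertices, and $h-h_0$ copies of the origin. The ellipsoid $E'$ covers at least $h$ of them.

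Any $h$ observations that omit a vertex altogether include at least $\lfloor h_0/(p+1)\rfloor$ points of $X_0$. Hence no hyperplane contains $h$ observations. It also follows that an optimal ellipsoid is of one of two types:

- It covers all vertices, and so equals $E'$.
- It lies in $\{\|\mathbf x\|\le C_1\}$, covers no vertex, and so covers $h_0$ points of $X_0$.

If $\mathcal F$ is satisfiable, Step 2 gives $\hat\Omega\le1+g/4<\Omega'$, and every MVE is of the second type. Otherwise Step 3 excludes the second type, and the MVE is $E'$. The two cases are distinguished by the approximate objective in (a). By (A.6), they are also distinguished by the first coordinate of the point in (b). □

**Proof of Theorem 3, part (a):** Apply Lemma 1 with $\varphi(s)=(1,s)$, $s\in\mathbb Z^{p-1}$. Then $y_j=v_j^t\theta$ is the fitted value at the design point $s_j$. Put $W=2R$ and $C_0=\max_{e\le p}\|v_e\|_1$.

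For each test, place at $s_j$ the responses $W+t_k$ and $-W-k$, for $-R<k\le R$. At each of $s_1,\dots,s_p$, add $M=CRm$ copies of both responses $\pm(W-C_0B)$ as anchors, with $C$ a large integer. Put $h=2pM+2Rm$, and pad with the responses $10iW$ at $s_1$.

Suppose that $h$ residuals are at most $W$ in absolute value. At most one of them belongs to a padding point. Since $M>2Rm+1$, all anchors have such residuals. Hence $\|\theta\|=O(B)$, and no padding point qualifies. By (A.3), test $j$ contributes

$$2R+\lfloor y_j\rfloor_{T_j}+\lfloor-y_j\rfloor\le2R$$

such residuals, with equality exactly when $y_j\in T_j$. So $\mathcal F$ is satisfiable. Conversely, the $\theta$ of Lemma 1(ii) has $h$ such residuals. The LMS objective is thus at most $W^2$ if and only if $\mathcal F$ is satisfiable. □

**Proof of Theorem 3, part (b):** Use the same tests, now with $W=CR$ for a large integer $C\ge3$. For test $j$, measure the responses, the fitted value and $T_j$ from an element of $T_j$ of size $N^{O(1)}$. Since the period divides $R$, the shifted set contains $0$ and $\pm R$. Call its intersection with $[-R,R]$ the set $T$.

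For $-R<k\le R$, let $\bar t_k$ be the midpoint of the gap of $T$ that contains $(k-1,k)$. Place at $s_j$ the responses $\bar t_k\pm W$, and $2(W-R)$ responses equal to 0. Put $h=2Wm$, and pad the first test with the responses $10iW$.

Comparing sums with integrals over each gap gives $\sum_k\bar t_k=0$ and, for all real $y$,

$$\sum_k|y-\bar t_k|=y^2+R^2-\operatorname{dist}(y,T)^2 .$$

Let $f_j(y)$ be the sum of $(W^2-r^2)_+$ over the residuals $r$ of test $j$ when the fitted value is $y$. For $|y|\le W$, the pair $\bar t_k\pm W$ contributes $2W|y-\bar t_k|-(y-\bar t_k)^2$. The terms in $y^2$ cancel, leaving

$$f_j(y)=f_j(0)-2W\operatorname{dist}(y,T)^2 .$$

For $|y|>W$ we have $f_j(y)\le(2R+1)W^2<2(W-R)W^2\le f_j(0)$.

A sum of $h$ squared residuals is at least $hW^2-\sum_jf_j(y_j)$, and hence at least $hW^2-\sum_jf_j(0)$. Equality forces all tests to be passed. Conversely, for the $\theta$ of Lemma 1(ii), exactly $2W$ residuals per test are smaller than $W$ in absolute value, so equality holds. The LTS objective therefore decides $\mathcal F$. □

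**Proof of Theorem 3, part (c):** Apply Lemma 1 with $\varphi(s)=(1,s)$, $s\in\mathbb Z^{p-2}$, and put $C_0=\max_{e\le p-1}\|v_e\|_1$. For each test take the points $(\sigma-t_k,v_j)$ and $(\sigma-k,-v_j)$, for $-R<k\le R$. For each $e\le p-1$, add $2Rm+1$ copies of both points $(C_0B,\pm v_e)$.

Suppose that $z=(z_0,\theta)$ has a positive inner product with all but at most $2Rm$ points. The added points force $z_0>0$. After scaling to $z_0=1$, they also force $\|\theta\|=O(B)$. Test $j$ then contributes $2R+k_j+k_j'$ positive products, where $k_j$ is the largest element of $T_j$ below $v_j^t\theta+\sigma$, and $k_j'$ is the largest integer below $-v_j^t\theta+\sigma$.

Each integer $k_j+k_j'$ is less than $2\sigma$, and their sum is nonnegative, so all vanish. Thus $|v_j^t\theta-k_j|<\sigma$, and $\mathcal F$ is satisfiable. Conversely, Lemma 1(ii) supplies such a $z$. The depth of the origin is therefore at most $2Rm$ if and only if $\mathcal F$ is satisfiable. □

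**Proof of Theorem 3, part (d):** Put $z(\mathbf x)=(1,\sqrt{p+2}\,\mathbf x)$ and $G_H=h^{-1}\sum_{i\in H}z(\mathbf x_i)z(\mathbf x_i)^t$. The MCD minimizes $|G_H|$, which is $(p+2)^p$ times the covariance determinant.

For a unit vector $u$, let $\Psi(u)=z(u)z(u)^t-\operatorname{diag}(1,(1+2/p)I)$. This is the image of $\psi(u)$ under a fixed injective linear map. For uniform $u$, we have $\mathrm E\,\Psi(u)=0$, $\mathrm E(b^tu)^2=\|b\|^2/p$, and $\mathrm E(u^tAu)^2=2\|A\|^2/(p(p+2))$ when $\operatorname{tr}A=0$. Here matrices carry the Frobenius norm. Hence, for $\Theta$ in the span of the $\Psi(u)$,

$$\mathrm E\langle\Theta,\Psi(u)\rangle^2=\chi\|\Theta\|^2,\qquad\chi=2(p+2)/p.\tag{A.7}$$

*The rays.* Take the tests used for the MVE, without symmetrizing. Give test $j$ the direction $u_j=u(s_j)$, the mass $\nu_j=\omega(s_j)/Q$ and the allowed set $U_j=QT_j$. These masses sum to $o(1)$.

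Add a fixed finite family of rational directions, with allowed sets $U_j=\mathbb Z$ and masses bounded away from zero. Choose the masses so that $\nu$ is a probability measure with the same moments up to order 4 as the uniform distribution. This is possible because the uniform moment vector is relatively interior to the convex hull of the moment vectors of unit vectors, and hence to that of finitely many rational ones.

Put $c_j=\chi/\nu_j$, $K=BQ^3$ and $k_j(\theta)=\nu_j(K+Q^2\theta^t\psi(u_j))$. If $\sum_jk_j=K$, then (A.7) and Pythagoras' theorem in $L^2(\nu)$, applied to $k_j/\nu_j$, give

$$\sum_jc_jk_j^2-\Big\|\sum_jk_j\Psi(u_j)\Big\|^2=\chi K^2+\min_\theta\sum_jc_j(k_j-k_j(\theta))^2.\tag{A.8}$$

*The data.* Let $M=Q^2K^3$. As anchors, take $2M$ copies of the origin and $(p+2)M$ copies of each point $\pm\frac{p+1}{p+2}e_i$. There are $2M(p+1)^2$ anchors, and their average of $zz^t$ is $I$. Put $h=2M(p+1)^2+K$.

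For $1\le k\le K$, let $\bar t_{jk}$ be the midpoint of the gap of $U_j$ that contains $(k-1,k)$. Place a rational point $\mathbf x$ in direction $u_j$ with

$$(p+2)(\|\mathbf x\|^2-1)=c_j\bar t_{jk}/h+O(h^{-2}).$$

Pad with the points $n^{p+1}(i,i^2,\dots,i^p)$, $i=1,2,\dots$. Then $n=B^{3+o(1)}$.

*An optimal subset contains all anchors and no padding.* If $H$ contains a padding point, it contains either $p+1$ of them or a copy of every anchor. In both cases, some $p+1$ of its vectors $z$ have determinant at least $n^{p+1}$ in absolute value. The Cauchy–Binet formula then gives $|G_H|\ge n^{p+1}$.

For subsets without padding, $\log|G_H|=\operatorname{tr}(G_H-I)+o(1/h)$. Anchors have $\|z\|^2\le p+2$, whereas points on rays have $\|z\|^2=p+3+O(QK/h)$. A subset omitting an anchor is therefore worse, by at least $(1-o(1))/h$ in $\log|G_H|$, than one containing all anchors.

*The objective.* Let $H$ consist of all anchors and $k_j$ points of ray $j$, where $\sum_jk_j=K$. Then

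$$G_H=D+h^{-1}\sum_jk_j\Psi(u_j)+Y,$$

where $D=\operatorname{diag}(1,(1+2K/(ph))I)$ and $\|Y\|=O(QK^2/h^2)$. Since $\operatorname{tr}(D^{-1}\Psi(u))=0$, a second-order expansion gives

$$2h^2\log\frac{|G_H|}{|D|}=2\sum_{(j,k)\in H}c_j\bar t_{jk}-\Big\|\sum_jk_j\Psi(u_j)\Big\|^2+O(QK^3/h).$$

The error is $o(1)$. For given $k_j$, the first sum is least when $H$ takes the first $k_j$ points of each ray. Define $P_j(k)=(k-t)(t'-k)$ for $t\le k\le t'$, where $t,t'$ are consecutive elements of $U_j$. Then $2\sum_{k\le k_j}\bar t_{jk}=k_j^2+P_j(k_j)-P_j(0)$. By (A.8), the MCD objective determines, within $o(1)$, the number

$$\Xi=\min_{(k_j),\,\theta}\ \sum_jc_j\big[(k_j-k_j(\theta))^2+P_j(k_j)\big].$$

For a test, $k_j(\theta)=Q\,(BQ\,\omega(s_j)+v_j^t\theta)$, and $B$ is a period of $T_j$. If $\mathcal F$ is satisfiable, the $\theta$ of Lemma 1(ii) makes all $k_j(\theta)$ positive, with sum $K$, and puts those of the tests in $U_j$. Rounding the $O(1)$ remaining ones while preserving the sum gives $\Xi=O(1)$.

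If $\mathcal F$ is unsatisfiable, then for every $\theta$ some test has $\operatorname{dist}(k_j(\theta),U_j)>1$. Since $P_j(k)\ge\operatorname{dist}(k,U_j)^2$, its term is at least $c_j/2\ge\sqrt Q$. The MCD objective therefore decides $\mathcal F$. □

## References

Basu S., Pollack R., and Roy M.-F. 2006. Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin.

Bernholt T. 2005. Robust estimators are hard to compute. Technical Report 52/2005, SFB 475, Universität Dortmund.

Bernholt T. and Fischer P. 2004. The complexity of computing the MCD-estimator. Theoretical Computer Science 326: 383–398.

Chazelle B. and Matoušek J. 1996. On linear-time deterministic algorithms for optimization problems in fixed dimension. Journal of Algorithms 21: 579–597.

Cook R.D., Hawkins D.M., and Weisberg S. 1993. Exact iterative computation of the robust multivariate minimum volume ellipsoid estimator. Statistics and Probability Letters 16: 213–218.

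Croux C., Haesbroeck G., and Rousseeuw P.J. 2002. Location adjustment for the minimum volume ellipsoid estimator. Statistics and Computing 12: 191–200.

Dyckerhoff R. and Mozharovskyi P. 2016. Exact computation of the halfspace depth. Computational Statistics and Data Analysis 98: 19–30.

Erickson J., Har-Peled S., and Mount D.M. 2006. On the least median square problem. Discrete and Computational Geometry 36: 593–607.

Gao C., Shan L., Srinivas V., and Vijayaraghavan A. 2025. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

Giannopoulos P., Knauer C., and Rote G. 2009. The parameterized complexity of some geometric problems in unbounded dimension. In: Parameterized and Exact Computation, Lecture Notes in Computer Science 5917, pp. 198–209.

Hössjer O. 1995. Exact computation of the least trimmed squares estimate in simple linear regression. Computational Statistics and Data Analysis 19: 265–282.

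Impagliazzo R. and Paturi R. 2001. On the complexity of $k$-SAT. Journal of Computer and System Sciences 62: 367–375.

Impagliazzo R., Paturi R., and Zane F. 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63: 512–530.

Matoušek J. 1995. On enclosing $k$ points by a circle. Information Processing Letters 53: 217–221.

Mount D.M., Netanyahu N.S., Piatko C.D., Silverman R., and Wu A.Y. 2014. On the least trimmed squares estimator. Algorithmica 69: 148–183.

Munteanu A., Omlor S., and Phillips J.M. 2026. Hardness of high-dimensional linear classification. Preprint.

Rousseeuw P.J. 1984. Least median of squares regression. Journal of the American Statistical Association 79: 871–880.

Rousseeuw P.J. 1985. Multivariate estimation with high breakdown point. In: Mathematical Statistics and Applications, Vol. B, Reidel, Dordrecht, pp. 283–297.

Stockmeyer L.J. and Meyer A.R. 1973. Word problems requiring exponential time. In: Proceedings of the 5th ACM Symposium on Theory of Computing, pp. 1–9.
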